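\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{mathpazo}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\artanh}{artanh}

\title{A Computer-Free Proof of the Positive $n=11$ Vasc Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short analytic proof of the Vasc cyclic inequality for eleven
positive real variables. The two earlier proofs rest on large
machine-checked certificates. Here an integral identity, in the spirit
of a theorem of Nowosad, shows that a negative minimum could occur only
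where a variable vanishes. A vanishing variable opens the cycle into a
chain, and two inequalities in two variables telescope along that chain
to a positive lower bound. Every step can be checked by hand, using
calculus and six values of the logarithm. The argument applies to all
odd $n$ with $3\leq n\leq11$, and shows that for these $n$ the constant
tuples are the only positive tuples giving equality.
\end{abstract}

\section{Setup}

\subsection{Convention}

Let $n\geq3$ and read all indices modulo $n$. We study
\begin{equation}\label{eq:cn}
 C_n(x)=\sum_{i=0}^{n-1}\frac{x_i-x_{i+1}}{x_{i+1}+x_{i+2}}
\end{equation}
on the set
\[
 \Omega_n=\{x\in\R_{\geq0}^n:\ x_i+x_{i+1}>0\text{ for all }i\},
\]
which contains the positive orthant. On $\Omega_n$ the function $C_n$
is continuous, cyclically symmetric and homogeneous of degree zero.
Logarithms are natural.

\subsection{Related work}

The Vasc inequality is the assertion that $C_n\geq0$ on positive
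tuples. Guo, Qiu, Cao, and Feng~\cite{guo9} record that it holds for
$n=3,4,5,7$ and fails for even $n\geq6$ and odd $n\geq13$. They prove
the case $n=9$ by a certificate on $8!$ cones.

We know of two proofs for $n=11$. Xu and Yu~\cite{xuyu} divide the
orthant into $10!$ cones and certify a polynomial on each of them.
Guo, Qiu, Cao, Feng, and Gao~\cite{guo11} reduce to a boundary face by
translating all the variables together. They certify the translation
derivative and the face by Gram identities, which involve $606$
matrices and about $40{,}000$ coefficient comparisons, and they verify
the result in Lean. Our proof also passes to a boundary face, but both
the passage and the boundary estimate are done analytically.

The methods used below come from the study of Shapiro's sum
$\sum_i x_i/(x_{i+1}+x_{i+2})$. Nowosad~\cite{nowosad} found that
interior local minima of such sums can be compared with the constant
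tuple, which moves the difficulty to the boundary.
Yamagami~\cite{yamagami} applied this principle to other cyclic sums.
Lemma~\ref{lem:interior} is an instance of Nowosad's principle, and we
include a direct proof of it. For Shapiro's sum, the boundary was
analysed by Godunova and Levin~\cite{godunova} for $n=12$ and by
Troesch~\cite{troesch} for $n=13$.

Lower bounds by convexity in the logarithms of ratios underlie
Drinfeld's asymptotic result~\cite{drinfeld} on Shapiro's sum, and
Elbert's analogue~\cite{elbert} for a sum that equals $C_n+n$ after
reversal of the variables. Bounding a chain by telescoping potentials
is a standard device of dynamic programming; compare the effective
potentials of Chou and Griffiths~\cite{chou}. Our contribution is an
explicit pair of potentials that is accurate enough for $n=11$ and
treats all patterns of zeros at once. No result of the cited papers is
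assumed in the proof.

\subsection{Statement}

\begin{theorem}\label{thm:main}
Let $n\in\{3,5,7,9,11\}$. All positive real numbers
$x_0,\ldots,x_{n-1}$ satisfy
\[
 \sum_{i=0}^{n-1}\frac{x_i-x_{i+1}}{x_{i+1}+x_{i+2}}\geq0,
\]
with equality if and only if $x_0=\cdots=x_{n-1}$.
\end{theorem}

\subsection{Proof strategy}

Section~\ref{sec:reduction} shows that $C_n$ has a minimum on
$\Omega_n$ and that, for odd $n$, a minimizer with positive coordinates
is constant. It then rewrites $C_n$ on the face $x_0=0$ as a chain with
two alternating kinds of links. Section~\ref{sec:boundary} proves one
inequality for each kind of link. Their sum shows that $C_n$ is
positive on the face for odd $n\leq11$, and the theorem follows in
Section~\ref{sec:assembly}.

\section{Reductions}\label{sec:reduction}

\subsection{Existence of a minimum}

For $x\in\Omega_n$, put
\[
 s_i=x_i+x_{i+1},\qquad p_i=\frac{x_i}{s_i}\in[0,1],\qquad
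 z_i=\frac{s_i}{s_{i+1}}>0.
\]
The $i$th term of~\eqref{eq:cn} equals $z_i-2p_{i+1}$. Hence
\begin{equation}\label{eq:zp}
 C_n(x)=\sum_i(z_i-2p_i),\qquad \sum_i\log z_i=0.
\end{equation}

\begin{lemma}\label{lem:min}
The function $C_n$ attains its minimum on $\Omega_n$, and this minimum
is at most zero.
\end{lemma}
\begin{proof}
Let $K$ be the set of $x\in\Omega_n$ with $\max_is_i=1$ and
$C_n(x)\leq0$. It is bounded and contains a constant tuple. On $K$,
formula~\eqref{eq:zp} gives $z_i\leq2n$ for all $i$, and going around
the cycle gives $s_i\geq(2n)^{-n}$ for all $i$. Thus $K$ is compact.
By homogeneity, a minimizer on $K$ is a minimizer on $\Omega_n$.
\end{proof}

\subsection{Interior minima}

The value of $C_n$ at a positive tuple can be recovered from two
Hessians: the one at that tuple and the one at a constant tuple.

\begin{lemma}\label{lem:interior}
Let $n$ be odd. If a nonconstant $x\in\R_{>0}^n$ is a local minimizer
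of $C_n$, then $C_n(x)>0$.
\end{lemma}
\begin{proof}
Since $n$ is odd, $2x_i=s_i-s_{i+1}+\cdots+s_{i+n-1}$. The numbers
$\eta_i=\log s_i$ are therefore smooth coordinates on the positive
orthant, and there are real constants $m_{ij}$ such that
\[
 C_n=\sum_{i,j}m_{ij}\frac{s_j}{s_i}
    =\sum_{i,j}m_{ij}e^{\eta_j-\eta_i}.
\]
In these coordinates the Hessian at $\eta$ is the quadratic form
\[
 H_\eta(\xi)=\sum_{i,j}m_{ij}\frac{s_j}{s_i}(\xi_j-\xi_i)^2.
\]

Put $t_i=2p_i-1$. Then $\artanh t_i=\frac12\log(x_i/x_{i+1})$, and
these numbers sum to zero. Near $\eta=0$ we have $t_i=O(|\eta|)$,
so~\eqref{eq:zp} gives
\[
 C_n=\sum_i(z_i-1-\log z_i)+\sum_i(\artanh t_i-t_i)
    =\frac12\sum_i(\eta_i-\eta_{i+1})^2+O(|\eta|^3).
\]
Comparing Taylor coefficients, we obtain for every $\xi\in\R^n$
\begin{equation}\label{eq:taylor}
 \sum_{i,j}m_{ij}=0,\qquad \sum_{i,j}m_{ij}(\xi_j-\xi_i)=0,\qquad
 H_0(\xi)=\sum_i(\xi_i-\xi_{i+1})^2.
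\end{equation}

Next, all $a,b>0$ satisfy
\begin{equation}\label{eq:kernel}
 2\Bigl(\frac ba-1-\log\frac ba\Bigr)
 =\int_0^\infty\Bigl[
 \tau\Bigl(\frac1{\tau+b^2}-\frac1{\tau+a^2}\Bigr)^2
 +\frac ba\Bigl(\frac b{\tau+b^2}-\frac a{\tau+a^2}\Bigr)^2
 \Bigr]\,\mathrm d\tau.
\end{equation}
This is trivial for $a=b$. For $a\neq b$, partial fractions show that
the two terms in the bracket have integrals
\[
 \frac{2(a^2+b^2)}{b^2-a^2}\log\frac ba-2
 \qquad\text{and}\qquad
 \frac{2b}a-\frac{4b^2}{b^2-a^2}\log\frac ba,
\]
whose sum is the left side of~\eqref{eq:kernel}.

Take $a=s_i$ and $b=s_j$ in~\eqref{eq:kernel}, multiply by $m_{ij}$,
and sum over $i,j$. By the first two identities in~\eqref{eq:taylor},
\[
 2C_n(x)=\int_0^\infty
 \bigl[\tau H_0(\xi^\tau)+H_\eta(\zeta^\tau)\bigr]\,\mathrm d\tau,
 \qquad
 \xi^\tau_i=\frac1{\tau+s_i^2},\quad
 \zeta^\tau_i=\frac{s_i}{\tau+s_i^2}.
\]
At a local minimizer, $H_\eta$ is positive semidefinite. If $x$ is
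nonconstant, then so is $s$, and the last identity
in~\eqref{eq:taylor} gives $H_0(\xi^\tau)>0$ for all $\tau>0$.
Hence $C_n(x)>0$.
\end{proof}

\subsection{Opening the cycle at a zero}

For $t>0$, let $d(t)=t\log t-t+1$. The inequality
$\log(z/t)\leq z/t-1$ can be written as
\begin{equation}\label{eq:tangent}
 z-1-t\log z\geq-d(t)\qquad(z,t>0).
\end{equation}
Fix the weights
\[
 \lambda=0.69,\qquad \mu=0.65,\qquad w=\lambda+\mu=1.34.
\]
For $z>0$ and $0<p,v<1$, define
\begin{align}
 h(z)&=z-1-\lambda\log z,\notag\\
 R(z)&=z-1-w\log z+d(w),\notag\\
 \psi(v)&=-v-\lambda\log v-\mu\log(1-v),\notag\\
 J(p,v)&=h\Bigl(\frac v{1-p}\Bigr)+2(1-p-v)+\mu\log\frac p{1-v}.
 \label{eq:J}
\end{align}
By~\eqref{eq:tangent}, $h\geq-d(\lambda)$ and $R\geq0$. Moreover, $R$
decreases on $(0,w]$ and $R(w)=0$.

\begin{lemma}\label{lem:chain}
Let $n=2k+1$, $x_0=0$ and $x_1,\ldots,x_{2k}>0$. Then $p_{2k}=1$,
$0<p_i<1$ for $0<i<2k$, and
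\begin{equation}\label{eq:chain}
 C_n(x)=h(z_{2k})-k\,d(w)+\psi(p_1)
 +\sum_{j=1}^{k}R\Bigl(\frac{p_{2j}}{1-p_{2j-1}}\Bigr)
 +\sum_{j=1}^{k-1}J(p_{2j},p_{2j+1}).
\end{equation}
\end{lemma}
\begin{proof}
The claims about the $p_i$ follow from their definition, as do $p_0=0$
and $z_i=p_{i+1}/(1-p_i)$ for $0\leq i<2k$. By~\eqref{eq:zp},
\[
 C_n(x)=\sum_{i=0}^{2k}h(z_i)+\sum_{i=1}^{2k-1}(1-2p_i),
\]
because $1-2p_0$ and $1-2p_{2k}$ cancel. For each odd $i$, substitute
\[
 h(z_i)=R(z_i)-d(w)+\mu\log p_{i+1}-\mu\log(1-p_i).
\]
The term $\mu\log p_{2k}$ vanishes, and
$h(z_0)+1-2p_1-\mu\log(1-p_1)=\psi(p_1)$. For $1\leq j<k$, the term
$h(z_{2j})$ combines with the linear and logarithmic terms in $p_{2j}$
and $p_{2j+1}$ to give $J(p_{2j},p_{2j+1})$.
\end{proof}

\section{A telescoping bound on the boundary}\label{sec:boundary}

\subsection{Constants and potentials}

The function $\psi$ is strictly convex, and
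$\psi'(1/2)<0<\psi'(0.68)$. It therefore has a unique minimizer $q$,
with $1/2<q<0.68$. Put
\[
 M=\psi(q),\qquad M_0=\mu\log2-d(\lambda)-d(\mu),\qquad
 \beta=0.0029.
\]
Adding the cases $(z,t)=(v,\lambda)$ and $(z,t)=(2-2v,\mu)$
of~\eqref{eq:tangent} gives $\psi(v)\geq M_0$. Hence
$M_0\leq M\leq\psi(0.68)$. From Table~\ref{tab:logs} we get
\begin{equation}\label{eq:numbers}
 d(\lambda)<0.05397,\qquad 0.05217<d(w)<0.05218,\qquad
 0.32658<M_0\leq M<0.32674.
\end{equation}

\begin{table}[htbp]
\centering
\begin{tabular}{@{}ccccccc@{}}
\toprule
$t$ & $0.32$ & $0.65$ & $0.68$ & $0.69$ & $1.34$ & $2$\\
\midrule
$\log t$ & $-1.1394343$ & $-0.4307829$ & $-0.3856625$ & $-0.3710637$
 & $0.2926696$ & $0.6931472$\\
\bottomrule
\end{tabular}
\caption{The six logarithms used in the proof, each with error less
than $10^{-7}$.}\label{tab:logs}
\end{table}

\begin{definition}\label{def:potentials}
Let $v_*=1-1/w=17/67$. The potential for odd positions is the
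continuous function
\[
 \chi(v)=
 \begin{cases}
 -R\bigl(1/(1-v)\bigr),&0<v\leq v_*,\\
 0,&v_*\leq v\leq q,\\
 \psi(v)-M,&q\leq v<1.
 \end{cases}
\]
The potential for even positions is $\omega(p)=0$ for $0.41<p\leq1$,
and
\[
 \omega(p)=\tfrac52p-\tfrac9{16}p^2
 +\lambda\log\bigl(1-\tfrac9{16}p\bigr)-\mu\log p
 -1+d(w)-d(\lambda)-M
\]
for $0<p\leq0.41$.
\end{definition}

Note that $\chi\leq0$ on $(0,q]$, and hence $\chi\leq\psi-M$ on all of
$(0,1)$.

\subsection{The two link inequalities}

\subsubsection{From an odd position to an even position}

\begin{lemma}\label{lem:odd}
For $0<v<1$ and $0<p\leq1$,
\begin{equation}\label{eq:odd}
 \chi(v)+R\Bigl(\frac p{1-v}\Bigr)\geq\omega(p).
\end{equation}
\end{lemma}
\begin{proof}
The left side is always nonnegative. For $v\geq v_*$ both of its terms
are nonnegative. For $v\leq v_*$ we have $p/(1-v)\leq1/(1-v)\leq w$,
and $R$ decreases on $(0,w]$. This settles the case $p>0.41$.

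Let $p\leq0.41$. The left side then decreases in $v$ on $(0,q]$.
Indeed, on $(0,v_*]$ it equals $-(1-p)/(1-v)-w\log p$, and on
$[v_*,q]$ it equals $R(p/(1-v))$ with $p/(1-v)<0.41/0.32<w$.
We may therefore assume $v\geq q$. With $r=v/(1-v)$, the left side is
now
\[
 \frac1{1+r}+p(1+r)-\lambda\log r-w\log p-2+d(w)-M.
\]
Put $\alpha=p(1-\frac9{16}p)>0$. The AM--GM inequality gives
$\frac1{1+r}+\frac9{16}p^2(1+r)\geq\frac32p$. Using this, and
then~\eqref{eq:tangent} with $(z,t)=(\alpha r,\lambda)$, we find
\begin{align*}
 \frac1{1+r}+p(1+r)-\lambda\log r
 &\geq\tfrac32p+\alpha+\alpha r-\lambda\log r\\
 &\geq\tfrac32p+\alpha+\lambda\log\alpha+1-d(\lambda).
\end{align*}
Adding $-w\log p-2+d(w)-M$ to the last expression gives exactly
$\omega(p)$.
\end{proof}

\subsubsection{From an even position to an odd position}

\begin{lemma}\label{lem:even}
For $0<p<1$ and $0<v<1$,
\begin{equation}\label{eq:even}
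 \omega(p)+J(p,v)+\beta\geq\chi(v).
\end{equation}
\end{lemma}
\begin{proof}
The difference $J(p,v)-\psi(v)$ equals $pv/(1-p)$ plus a function of
$p$ alone. Thus $J(p,v)-\chi(v)$ increases in $v$ on $[q,1)$, and we
may assume $v\leq q$. In particular, $\chi(v)\leq0$.

\medskip\noindent
\emph{Case 1: $p>0.41$.}
Here $\omega(p)=0$. Put $u=1-p<0.59$ and $z=v/u$. Then
\begin{equation}\label{eq:integral}
 J(p,v)=h(z)-\int_u^v g(t)\,\frac{\mathrm dt}t,\qquad
 g(t)=2t-\frac{\mu t}{1-t}.
\end{equation}
Since $d(1)=d'(1)=0$ and $d''(t)=1/t$, we have
$d(t)\leq(t-1)^2/(2\min\{1,t\})$. In particular,
\begin{equation}\label{eq:small}
 d(1.06)<\beta,\qquad d(0.9275)<\beta.
\end{equation}

Suppose first that $v\geq u$. By AM--GM,
\[
 g(t)=2+\mu-2(1-t)-\frac\mu{1-t}\leq2.65-2\sqrt{1.3}<0.37.
\]
Hence $J(p,v)\geq z-1-1.06\log z\geq-d(1.06)>-\beta$, which
proves~\eqref{eq:even}.

Suppose next that $v<u$. The function $g$ is concave, with $g(0)=0$
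and $g(0.59)>g(1/5)=19/80$. Setting $\gamma=19/16$ and
$\bar v=\min\{v,1/5\}$, we conclude that $g\geq\gamma\bar v$ on
$[v,u]$. Now~\eqref{eq:integral} and~\eqref{eq:tangent} give
\[
 J(p,v)\geq z-1-(\lambda+\gamma\bar v)\log z
 \geq-d(\lambda+\gamma\bar v).
\]
If $v\geq1/5$, then $\lambda+\gamma\bar v=0.9275$,
and~\eqref{eq:even} follows from~\eqref{eq:small}. If $v<1/5$, then
$v<v_*$, so
\[
 -\chi(v)=d(w)+\sum_{\ell\geq1}\Bigl(1-\frac w\ell\Bigr)v^\ell
 \geq d(w)-0.34v+0.33v^2+0.5v^3.
\]
It is thus enough to show that
\[
 N(v)=d(w)-0.34v+0.33v^2+0.5v^3+\beta-d(\lambda+\gamma v)
\]
is positive on $[0,1/5]$. On this interval $N$ is concave, because
\[
 N''(v)=0.66+3v-\frac{\gamma^2}{\lambda+\gamma v}
 \leq1.26-\gamma^2<0.
\]
At the endpoints, \eqref{eq:numbers} and~\eqref{eq:small} give
\[
 N(0)=d(w)+\beta-d(\lambda)>0,\qquad
 N(1/5)=\bigl(d(w)-0.0508\bigr)+\bigl(\beta-d(0.9275)\bigr)>0.
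\]

\medskip\noindent
\emph{Case 2: $p\leq0.41$.}
Put $a=\frac98p(1-p)<0.275$ and $b=\frac9{16}p<0.24$. Two applications
of~\eqref{eq:tangent} give
\begin{align*}
 -\lambda\log\frac v{1-p}
 &\geq\lambda\log(1-a)+1-d(\lambda)-\frac{(1-a)v}{1-p},\\
 -\mu\log(1-v)
 &\geq\mu\log(2-2b)+1-d(\mu)-(2-2b)(1-v).
\end{align*}
Insert these bounds into~\eqref{eq:J}. The resulting coefficient of
$v$ is $a/(1-p)-2b=0$, and what remains is
\[
 J(p,v)\geq1-\tfrac78p+M_0+\lambda\log(1-a)+\mu\log(1-b)+\mu\log p.
\]
Adding $\omega(p)$ and using~\eqref{eq:numbers}, we obtain
\begin{equation}\label{eq:T}
 \omega(p)+J(p,v)\geq T+(M_0-M)+\bigl(d(w)-d(\lambda)\bigr)
 >T-0.00196,
\end{equation}
where
\[
 T=\tfrac{13}8p-\tfrac9{16}p^2+\lambda\log(1-a)+w\log(1-b).
\]
For $0\leq t<1$, the logarithmic series gives
\[
 -\log(1-t)\leq t+t^2\Bigl(\frac12+\frac t3+\frac{t^2}{4(1-t)}\Bigr).
\]
The factor in parentheses is less than $0.62$ for $t\leq0.275$, and
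less than $0.6$ for $t\leq0.24$. Since $p\leq0.41$ and
$p(1-p)^2\leq4/27$, it follows that
\begin{align*}
 T&\geq\tfrac{13}8p-\tfrac9{16}p^2-\lambda(a+0.62a^2)-w(b+0.6b^2)\\
  &\geq p\bigl(0.095-0.041p-0.542\,p(1-p)^2\bigr)\\
  &\geq p\,(0.095-0.0169-0.0803)>-0.00091.
\end{align*}
By~\eqref{eq:T}, $\omega(p)+J(p,v)>-0.00287>-\beta$. As
$\chi(v)\leq0$, this proves~\eqref{eq:even}.
\end{proof}

\subsection{Summing along the chain}

\begin{proposition}[Boundary bound]\label{prop:boundary}
Let $n=2k+1\geq3$. If $x\in\Omega_n$ has a zero coordinate, then
\[
 C_n(x)\geq0.27551-0.05508\,k.
\]
In particular, such an $x$ satisfies $C_n(x)\geq0.00011$ when
$n\leq11$.
\end{proposition}
\begin{proof}
Rotate so that $x_0=0$. By continuity on $\Omega_n$, we may assume
that the other coordinates are positive, so that
Lemma~\ref{lem:chain} applies. Lemmas~\ref{lem:odd}
and~\ref{lem:even} give
\begin{align*}
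 R\Bigl(\frac{p_{2j}}{1-p_{2j-1}}\Bigr)
 &\geq\omega(p_{2j})-\chi(p_{2j-1})&&(1\leq j\leq k),\\
 J(p_{2j},p_{2j+1})
 &\geq\chi(p_{2j+1})-\omega(p_{2j})-\beta&&(1\leq j<k).
\end{align*}
Since $\omega(p_{2k})=\omega(1)=0$, the right sides add up to
$-\chi(p_1)-(k-1)\beta$. Also $\psi(p_1)-\chi(p_1)\geq M$ and
$h(z_{2k})\geq-d(\lambda)$. Therefore~\eqref{eq:chain}
and~\eqref{eq:numbers} yield
\begin{align*}
 C_n(x)&\geq M-d(\lambda)-k\,d(w)-(k-1)\beta\\
 &\geq0.32658-0.05397-0.05218\,k-0.0029\,(k-1)
 =0.27551-0.05508\,k.\qedhere
\end{align*}
\end{proof}

\subsection{Proof of the main theorem}\label{sec:assembly}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:min}, $C_n$ has a minimizer on $\Omega_n$, and every
minimizer $x$ satisfies $C_n(x)\leq0$. Since $n$ is odd and at most
eleven, Proposition~\ref{prop:boundary} shows that $x$ has no zero
coordinate. Lemma~\ref{lem:interior} then shows that $x$ is constant.
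As $C_n$ vanishes on constant tuples, the minimum is zero, and it is
attained exactly at those tuples.
\end{proof}

\section{Discussion}

The two hypotheses on $n$ have separate roles. Oddness makes the sums
$s_i$ a system of coordinates, and it makes the chain begin and end
with a link of the same kind. The condition $n\leq11$ is used only for
the sign of $0.27551-0.05508\,k$. This quantity first becomes negative
at $n=13$, the first odd dimension in which the inequality is
false~\cite{guo9}. The two link inequalities do not involve $n$, so
the same estimates serve for seven, nine and eleven variables.

The weights were suggested by approximate solutions of the
stationarity equations on the face $x_0=0$, which play no part in the
proof. In those solutions, the ratios $z_i$ next to a zero are close to
$0.69$, and every second ratio in the long positive block is close to
$1.34$. Inequality~\eqref{eq:tangent} is an equality at $z=t$, so it
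loses little there with these weights. The outer pieces of the
potentials account for the links near a further small coordinate.
This is why the patterns of zeros need not be enumerated.

\end{document}
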